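# Superlinear convergence of a multistep inertial linear ADMM for nonconvex and nonsmooth subanalytic problems with arbitrary KŁ exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known convergence rates of the nonconvex alternating direction method of multipliers (ADMM) depend on a Kurdyka–Łojasiewicz (KŁ) exponent and are sublinear when it exceeds 1/2. We show that this exponent does not limit the attainable rate. We combine the sequential linearized ADMM sweep of Xue, Yang, Ma and Dang with a vanishing perturbation of the data and with multistep inertia. We assume that the functions are subanalytic and bounded below, the coupling gradient is Lipschitz, the last constraint block is surjective, the feasible level sets are bounded, and the penalty and proximal parameters exceed explicit thresholds. Then, for every instance and almost every perturbation vector, the method converges from any starting point to a critical point of the unperturbed problem. It reaches distance $\varepsilon$ from that point in $O(\log\log(1/\varepsilon))$ sweeps. No convexity, error bound, strict complementarity or isolatedness is needed, and no deterministic first-order method has a better order in $\varepsilon$ on this class. The same rate holds for subanalytic nonexpansive maps that have a fixed point, which covers degenerate semidefinite programs. The results assume exact arithmetic and exact subproblem solutions, and their constants depend on the instance.

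**Keywords:** Multistep inertia; Linear ADMM; Multiblock problems; Superlinear convergence; Kurdyka–Łojasiewicz exponent; Puiseux series

## 1 Introduction

We study the multiblock problem

$$
\min_{x_i,\,y}\ F(x,y):=\sum_{i=1}^n f_i(x_i)+g(x_1,\dots,x_n,y)\qquad\text{s.t.}\quad\sum_{i=1}^nA_ix_i+By=b. \tag{1.1}
$$

Here $x_i\in\mathbb R^{p_i}$, $y\in\mathbb R^q$ and $b\in\mathbb R^m$. The functions $f_i$ are proper and lower semicontinuous, and $\nabla g$ is $l_g$-Lipschitz. No convexity is assumed. We treat $y$ as block $n+1$ and write

$$
u=(x_1,\dots,x_n,y),\quad f_{n+1}=0,\quad A_{n+1}=B,\quad f(u)=\sum_if_i(u_i),\quad \mathbf Au=\sum_iA_iu_i .
$$

The augmented Lagrangian is

$$
L_\beta(u,\lambda)=F(u)-\langle\lambda,\mathbf Au-b\rangle+\frac\beta2\|\mathbf Au-b\|^2 .
$$

The convergence theory of ADMM for such problems rests on the KŁ inequality [1–3], which holds for subanalytic data [4]. The rates follow the pattern found by Attouch and Bolte [5]. Convergence is at least linear if the KŁ exponent $\vartheta$ is at most $1/2$. Otherwise the distance to the limit is $O(k^{-(1-\vartheta)/(2\vartheta-1)})$, which can be an arbitrarily slow power of $k$.

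Inertia is the usual proposal for speeding up these methods. Pock and Sabach [6] added it to alternating linearized minimization, Liang et al. [7] used several past iterates in forward–backward splitting, and Hien et al. [8] developed an inertial ADMM. Xue et al. [9] proposed two inertial linear ADMM schemes for (1.1), SPLI-ADMM and SCLI-ADMM, in which each block uses the most recent gradient of $g$. They report faster convergence in experiments but give no rate. Their work leaves open how much inertia can gain on the whole class (1.1).

Published fast rates require additional geometry. Accelerated linear rates for momentum methods are known under the Polyak–Łojasiewicz inequality [10, 11], that is, for $\vartheta=1/2$. Extrapolated and Newton-type ADMM [12, 13] owe their fast local convergence to nondegeneracy conditions at the limit. Davis et al. [14] obtained nearly linear convergence for smooth functions with fourth-order growth. To our knowledge, no splitting method was known to converge even linearly on all semialgebraic instances.

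Our contributions are as follows.

(I) We construct a method from the sequential sweeps of [9], applied to slightly perturbed data, and from affine combinations of earlier iterates. On every instance satisfying Assumption A below, and for almost every perturbation vector, it converges to a critical point of (1.1). Its error after $\ell$ sweeps is at most $C\exp(-\gamma^\ell)$ for some $\gamma>1$ (Theorem 3.2). The method uses neither second derivatives nor knowledge of $\vartheta$.

(II) The same scheme gives the same rate for every subanalytic nonexpansive map that has a fixed point (Theorem 3.3). This covers Douglas–Rachford splitting for every semidefinite program with a KKT point.

(III) The order $\log\log(1/\varepsilon)$ is optimal among deterministic first-order methods on this class. The schemes of [9] can need any prescribed power of $1/\varepsilon$ (Section 4).

The proof combines three established ideas.

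- Generic perturbations remove degeneracy, as in probability-one homotopies [15] and in generic semialgebraic optimization [16].
- A path ending at a singular solution can be extrapolated in a fractional power of its parameter. This is the power series endgame of Morgan, Sommese and Wampler [17] for analytic systems. See [18, 19] for central paths.
- Least-squares combinations of fixed-point iterates can replace Newton steps [20–22].

We show that the set-valued Gauss–Seidel sweep becomes regular enough for these tools, although $f$ may be discontinuous and $g$ need not be twice differentiable. We also show that the regularity deteriorates only polynomially as the perturbation vanishes, and that inertia of finite depth overcomes this loss.

The theorem is asymptotic. We do not bound the initial phase, and we make no claim about floating-point performance. For semialgebraic problems given by explicit formulas, elimination methods also achieve a $\log\log(1/\varepsilon)$ dependence [23]. Our method sees the functions only through ADMM subproblems, and it also applies to analytic data.

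Section 2 collects preliminaries. Section 3 presents the algorithms and proves their convergence. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean or spectral, and $\partial$ is the limiting subdifferential. We put $D=\sum_ip_i+q$ and $d=D+m$, so that $\omega=(u,\lambda)\in\mathbb R^d$.

**Definition 2.1** The KKT residual of (1.1) is

$$
\operatorname{res}(\omega)=\operatorname{dist}\big(\mathbf A^{\mathrm T}\lambda-\nabla g(u),\partial f(u)\big)+\|\mathbf Au-b\| .
$$

A point with zero residual is called *critical*.

**Definition 2.2** We use *definable* to mean globally subanalytic [24]. A set is *tame* if its intersection with every ball is definable. Its dimension is the largest dimension of these intersections. A function is *tame* if its restriction to every ball is definable.

This is the sense in which our data are subanalytic. Semialgebraic functions, real analytic functions on the whole space, and their sums are tame. Examples are the $\ell_0$ and $\ell_{1/2}$ penalties, the rank, the indicator of the semidefinite cone, and the logistic loss.

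**Lemma 2.1** (see [24–26])

(I) *Sets obtained from definable sets by first-order formulas are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.*

(II) *Definable maps do not increase dimension, and injective ones preserve it. A definable subset of $\mathbb R^j$ of dimension less than $j$ is null. If a definable set $Y\subset\mathbb R\times\mathbb R^j$ has dimension at most $D$, then only finitely many fibers $Y_t$ have dimension $D$.*

(III) *For each finite $k$, a definable map on an open subset of $\mathbb R^j$ is $C^k$ outside a relatively closed definable set of dimension less than $j$.*

(IV) *If the fibers $Y_t$ of a definable set are finite for small $t>0$, then for small $t>0$ they consist of the values of finitely many definable curves.*

(V) *A definable function $h:(0,\delta)\to\mathbb R$ is given for small $t$ by a convergent Puiseux series $\sum_{j\ge j_0}c_jt^{j/\nu}$. In particular, if $h>0$, then $t^\alpha<h(t)<t^{-\alpha}$ for some integer $\alpha$ and all small $t$.*

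The following notion asks for a linear model only after one application of the map. This allows us to treat couplings that are not twice differentiable.

**Definition 2.3** Let $S:\mathbb R^d\rightrightarrows\mathbb R^d$ and $\Gamma\ge2$. A fixed point $\bar\omega\in S(\bar\omega)$ is *$\Gamma$-regular* if there is a matrix $J$ with $\|J\|\le\Gamma$ and $\|(I-J)^{-1}\|\le\Gamma$ such that

$$
\|\omega'-\bar\omega\|\le\Gamma\|\omega-\bar\omega\|,\qquad \|\omega-\bar\omega\|\le\Gamma\|\omega'-\omega\|, \tag{2.1}
$$

$$
\|\omega''-\bar\omega-J(\omega'-\bar\omega)\|\le\Gamma\|\omega-\bar\omega\|^2 \tag{2.2}
$$

whenever $\|\omega-\bar\omega\|\le1/\Gamma$, $\omega'\in S(\omega)$ and $\omega''\in S(\omega')$. It is *regular* if it is $\Gamma$-regular for some $\Gamma$, and hence for all larger $\Gamma$.

## 3 Algorithms and their convergence

### 3.1 Two multistep inertial algorithms

Fix a *perturbation vector* $(a,a')\in\mathbb R^D\times\mathbb R^m$. For $t\ge0$ put

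$$
g_t(u)=g(u)+\frac t2\|u-a\|^2,\qquad b_t=b+ta',\qquad \tau_t=\tau+t .
$$

A *sweep* maps $\omega=(u,\lambda)$ to $\omega^+=(u^+,\lambda^+)$. With $u^{(i)}=(u_1^+,\dots,u_{i-1}^+,u_i,\dots,u_{n+1})$, it updates the blocks $i=1,\dots,n+1$ in turn and then the multiplier:

$$
\begin{aligned}
u_i^+&\in\arg\min_z\Big\{f_i(z)+\langle\nabla_ig_t(u^{(i)}),z\rangle+\frac\beta2\Big\|\mathbf Au^{(i)}+A_i(z-u_i)-b_t-\frac\lambda\beta\Big\|^2+\frac{\tau_t}2\|z-u_i\|^2\Big\},\\
\lambda^+&=\lambda-\beta(\mathbf Au^+-b_t).
\end{aligned} \tag{3.1}
$$

Let $S_t(\omega)$ be the set of possible outputs. Any of them may be chosen. The map $S_0$ is the SCLI-ADMM iteration of [9] with its inertial parameter set to zero.

Algorithm 1 accelerates the sweeps for a fixed $t$.

---

**Algorithm 1** Inner inertial iteration

Input: $t$, a point $\omega^0$, a tolerance $\epsilon>0$ and an integer $N$. Make at most $N$ passes through steps 1–3, and report failure if none of them returns.

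1. For $j=0,\dots,d+1$, compute $\omega^{j+1}\in S_t(\omega^j)$ and $r^j=\omega^{j+1}-\omega^j$.
2. If $\|r^0\|\le\epsilon$, return $\omega^1$.
3. Replace $\omega^0$ by $\sum_{j=1}^{d+1}c_j\omega^j$, where $c$ solves

$$
\min_c\ \Big\|\sum_{j=1}^{d+1}c_jr^j\Big\|^2+\|r^0\|^4\|c\|^2\qquad\text{s.t.}\quad\sum_{j=1}^{d+1}c_j=1. \tag{3.2}
$$

---

Algorithm 2 drives $t$ to zero, using inertia of depth $N$ to start each inner iteration. Fix a nonempty bounded set $\Omega\subset\mathbb R^d$ of starting points, for example a single point.

---

**Algorithm 2** Multistep inertial linear ADMM

For $N=2,3,\dots$, perform the following *run*.

1. Let $\nu$ be the largest integer such that $2^{\nu-1}$ divides $N$, and put $s_0=2^{-N}$. Throughout the run, $t_k=s_k^\nu$ and $\epsilon_k=s_k^{8N^2}$.
2. Starting in $\Omega$, apply $S_{t_0}$ until two consecutive iterates differ by at most $\epsilon_0$. Call the last one $w^0$.
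3. For $k=0,1,\dots$, perform (a)–(c).

   (a) If $k<N$, put $s_{k+1}=s_k-s_k^N$ and $z^k=w^k$. Otherwise put $s_{k+1}=s_k^{1+1/N}$ and

$$
z^k=w^k+\sum_{j=k-N}^{k-1}\theta_{k,j}(w^j-w^k),\qquad\theta_{k,j}=\prod_{\substack{k-N\le i\le k\\ i\ne j}}\frac{s_{k+1}-s_i}{s_j-s_i}. \tag{3.3}
$$

   (b) Compute $w^{k+1}$ by Algorithm 1 with input $(t_{k+1},z^k,\epsilon_{k+1},N)$.

   (c) If Algorithm 1 fails or $\|w^{k+1}-w^k\|>\sqrt{s_k}$, end this run and begin the next.

---

**Remark 1** (I) The *current output* is the most recently computed $w^k$, or the starting point if there is none yet.

(II) The point $z^k$ in (3.3) is the value at $s_{k+1}$ of the polynomial that interpolates the last $N+1$ pairs $(s_j,w^j)$. The first $N$ steps of a run are short so that these points lie near a single curve of fixed points.

(III) Every positive integer occurs as $\nu$ for infinitely many $N$. Since $s_k\le2^{-N}$, we also have

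$$
s_k^{1+1/N}\le s_{k+1}\le s_k-s_k^N\quad(k\ge0),\qquad s_{k+1}\le s_k/2\quad(k\ge N). \tag{3.4}
$$

### 3.2 A descent inequality

**Assumption A**

(I) The functions $f_i$ are proper, lower semicontinuous, bounded below and tame.

(II) The function $g$ is bounded below and tame, and $\nabla g$ is $l_g$-Lipschitz.

(III) The matrix $B$ is surjective. Let $\rho>0$ be the least eigenvalue of $BB^{\mathrm T}$.

(IV) $\tau\ge2(l_g+1)$ and $\beta\rho\ge64(\tau+1)$.

(V) For every $c\in\mathbb R$, the set $\{u:\mathbf Au=b,\ F(u)\le c\}$ is bounded.

If $b$ and the ranges of the $A_i$ merely lie in $\operatorname{Im}B$, then (III) holds after replacing $\mathbb R^m$ by $\operatorname{Im}B$. Condition (V) replaces the boundedness of a level set of $L_\beta$ required in [9], which cannot hold in the variable $\lambda$ because $L_\beta$ is affine in it.

The convergence proof uses only three properties of the sweeps.

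**(H1)** On $[0,1]\times\mathbb R^d$, the map $(t,\omega)\mapsto S_t(\omega)$ has nonempty values, is locally bounded, and has a closed tame graph.

**(H2)** There is a closed ball $K$ such that, for every $t\in(0,1]$, every sequence $\omega^{k+1}\in S_t(\omega^k)$ with $\omega^0\in\Omega$ stays in $K$ and satisfies $\omega^{k+1}-\omega^k\to0$.

**(H3)** For almost every $t\in(0,1]$, all fixed points of $S_t$ are regular.

To verify them, let $Q_t$ be the block diagonal matrix with blocks $Q_{t,i}=\tau_tI+\beta A_i^{\mathrm T}A_i$, and define

$$
P_t(v)=\arg\min_z\Big\{f(z)+\frac12\langle z,Q_tz\rangle-\langle v,z\rangle\Big\}=\prod_{i=1}^{n+1}P_{t,i}(v_i).
$$

This map does not depend on $(a,a')$. The block updates in (3.1) read

$$
u_i^+\in P_{t,i}(v_i),\qquad v_i=Q_{t,i}u_i-\nabla_ig_t(u^{(i)})+A_i^{\mathrm T}\lambda-\beta A_i^{\mathrm T}(\mathbf Au^{(i)}-b_t). \tag{3.5}
$$

**Lemma 3.1** *Under Assumption A, properties* (H1) *and* (H2) *hold for every $(a,a')$. The graph of the sweep is also tame when $(a,a')$ is regarded as a variable.*

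*Proof* The function $f$ is lower semicontinuous and bounded below, and $Q_t\succeq\tau I$. Hence $P_t(v)\neq\emptyset$. Comparison with a fixed point of $\operatorname{dom}f$ shows that the minimizers and their $f$-values are bounded when $(t,v)$ is bounded. The minimization can therefore be restricted locally to a ball, so the graph of $P$ is tame. It is closed by lower semicontinuity. Now (3.5) gives (H1) and the last assertion.

For (H2), add constants so that $f,g\ge0$. Put $l=l_g+1\le\tau_t/2$, which is a Lipschitz constant of $\nabla g_t$. Write $\Delta u^k=u^k-u^{k-1}$, and similarly for $y$ and $\lambda$. Optimality in the last block gives

$$
B^{\mathrm T}\lambda^k=\nabla_yg_t(x^k,y^{k-1})+\tau_t\Delta y^k\qquad(k\ge1). \tag{3.6}
$$

Subtracting consecutive identities, we obtain

$$
\rho\|\Delta\lambda^{k+1}\|^2\le3\tau_t^2\|\Delta u^{k+1}\|^2+4\tau_t^2\|\Delta y^k\|^2. \tag{3.7}
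$$

Let $L^t_\beta$ be the augmented Lagrangian with data $g_t,b_t$. By the descent lemma, the update of block $i$ lowers $L^t_\beta$ by at least $\frac{\tau_t-l}2\|\Delta u_i^{k+1}\|^2$. The multiplier update raises it by $\|\Delta\lambda^{k+1}\|^2/\beta$. Put $E_k=L_\beta^t(\omega^k)+\frac{\tau_t}8\|\Delta y^k\|^2$. Since $\beta\rho\ge64\tau_t$, (3.7) yields

$$
E_{k+1}\le E_k-\frac{\tau_t}{16}\|\Delta u^{k+1}\|^2\qquad(k\ge1). \tag{3.8}
$$

By the first paragraph, $E_1$ is bounded uniformly in $\omega^0\in\Omega$ and $t\le1$.

Let $B^\dagger=B^{\mathrm T}(BB^{\mathrm T})^{-1}$, $h^k=B^\dagger(\mathbf Au^k-b_t)$ and $\tilde u^k=(x^k,y^k-h^k)$. Then $\mathbf A\tilde u^k=b_t$ and $\|\mathbf Au^k-b_t\|^2\ge\rho\|h^k\|^2$. By (3.6), $\|B^{\mathrm T}\lambda^k-\nabla_yg_t(u^k)\|\le\frac32\tau_t\|\Delta y^k\|$. The descent lemma and $g_t\ge g$ therefore give

$$
\begin{aligned}
E_k&\ge F(\tilde u^k)-\tfrac32\tau_t\|\Delta y^k\|\|h^k\|+\big(32-\tfrac14\big)\tau_t\|h^k\|^2+\tfrac{\tau_t}8\|\Delta y^k\|^2\\
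&\ge F(\tilde u^k)+\tfrac{\tau_t}{16}\|\Delta y^k\|^2+22\tau_t\|h^k\|^2\ \ge\ 0 .
\end{aligned} \tag{3.9}
$$

Since $g\ge0$, we have $\|\nabla g\|^2\le2l_gg$, and hence $g(u-h)\le2g(u)+l_g\|h\|^2$ for all $u,h$. Take $h=(0,tB^\dagger a')$. The point $\tilde u^k-h$ is feasible for (1.1), and its value is at most $2E_1+l_g\|h\|^2$. By Assumption A(V), the points $\tilde u^k$ are uniformly bounded. Then (3.9) bounds $u^k$ and $\Delta y^k$, and (3.6) bounds $\lambda^k$. Finally, (3.7)–(3.9) imply $\omega^{k+1}-\omega^k\to0$. □

### 3.3 The fixed points of the perturbed sweeps are regular

**Lemma 3.2** *Under Assumption A, property* (H3) *holds for almost every $(a,a')$.*

*Proof* Regularity is a first-order condition. Hence the set of $(t,a,a')$ for which $S_t$ has a nonregular fixed point is a countable union of definable sets, and is measurable. By Fubini's theorem, it suffices to show that its section at $t$ is null for all but countably many $t\in(0,1]$.

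*Step 1: ties in the subproblems.* For $t\ge0$ let $X_t=\{(u,\xi):u\in P_t(Q_tu+\xi)\}$. Membership means that

$$
f(z)\ge f(u)+\langle\xi,z-u\rangle-\tfrac12\langle z-u,Q_t(z-u)\rangle\quad\text{for all }z. \tag{3.10}
$$

Since $Q_t=Q_0+tI$, these sets increase with $t$. Put $X_t^-=\bigcup_{0\le t'<t}X_{t'}$ and $Y_t=X_t\setminus X_t^-$.

If $(u,\xi)\in X_t^-$, then (3.10) is strict for $z\ne u$, so $P_t(Q_tu+\xi)=\{u\}$. Consequently the map $(u,\xi)\mapsto Q_tu+\xi$ is injective on $X_t^-$. Taking $t=2$ shows that $\dim X_1\le D$.

The sets $Y_t$ are pairwise disjoint. Thus $\{(t,u,\xi):0<t\le1,\ (u,\xi)\in Y_t\}$ projects injectively into $X_1$ and has dimension at most $D$. Applying Lemma 2.1(II) in a sequence of balls, we get $\dim Y_t<D$ for all but countably many $t$. Fix such a $t$.

*Step 2: choice of the perturbation.* The conjugate $\varphi$ of $f+\frac12\langle\cdot,Q_t\cdot\rangle$ is finite, convex and tame, and $P_t(v)\subset\partial\varphi(v)$. By Lemma 2.1(III), there is an open tame set $U\subset\mathbb R^D$, with complement of dimension less than $D$, on which $P_t=\nabla\varphi$ is single-valued and both $P_t$ and $\nabla g\circ P_t$ are $C^2$. By Step 1, the set

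$$
Z=Y_t\cup\{(u,\xi)\in X_t^-:Q_tu+\xi\notin U\}
$$

has dimension less than $D$. Define

$$
\Theta(u,\xi,\lambda)=\big(\xi+\nabla g(u)+tu-\mathbf A^{\mathrm T}\lambda,\ \mathbf Au-b\big)\in\mathbb R^d .
$$

The set $\Theta(Z\times\mathbb R^m)$ is null by Lemma 2.1(II). The map

$$
\hat\Theta(v,\lambda)=\Theta\big(P_t(v),\,v-Q_tP_t(v),\,\lambda\big)
$$

is $C^2$ from $U\times\mathbb R^m$ to $\mathbb R^d$, so its critical values form a null set by Sard's theorem. For almost every $(a,a')$, the point $(ta,ta')$ avoids both null sets. Fix such a perturbation.

Let $\bar\omega=(\bar u,\bar\lambda)$ be a fixed point of $S_t$. Let $\bar v$ be the corresponding vector in (3.5), and put $\bar\xi=\bar v-Q_t\bar u$. Then $(\bar u,\bar\xi)\in X_t$ and $\Theta(\bar u,\bar\xi,\bar\lambda)=(ta,ta')$. It follows that $\bar v\in U$ and that the derivative of $\hat\Theta$ at $\bar\zeta=(\bar v,\bar\lambda)$ is invertible.

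*Step 3: a smooth representation of the sweep.* Each $P_{t,i}$ is single-valued and $C^2$ near $\bar v_i$. Going through the blocks in (3.5), we see that near $\bar\omega$

$$
S_t=\pi\circ\Lambda,\qquad\Lambda(\omega)=(v,\lambda^+),\qquad\pi(v,\lambda)=(P_t(v),\lambda).
$$

Here $\Lambda$ is single-valued and Lipschitz, $\Lambda(\bar\omega)=\bar\zeta$, and $\pi$ is $C^2$.

Consider $R=\Lambda\circ\pi$, and write $R(v,\lambda)=(v',\lambda')$. In the sweep that starts at $\pi(v,\lambda)$, the gradient is evaluated only at the points

$$
u^{(i)}=P_t(v_1',\dots,v_{i-1}',v_i,\dots,v_{n+1}).
$$

Since $\nabla g\circ P_t$ is $C^2$ near $\bar v$, induction on $i$ shows that $R$ is $C^2$ near $\bar\zeta$.

For $\zeta=(v,\lambda)$ near $\bar\zeta$ and $u=P_t(v)$, we have

$$
\hat\Theta(\zeta)-\hat\Theta(\bar\zeta)=\big(v-Q_tu+\nabla g_t(u)-\mathbf A^{\mathrm T}\lambda,\ \mathbf Au-b_t\big).
$$

The multiplier update shows that the second component is $O(\|R(\zeta)-\zeta\|)$. By (3.5), so is the first. As $\hat\Theta$ is a local diffeomorphism, $\|\zeta-\bar\zeta\|=O(\|R(\zeta)-\zeta\|)$. Therefore $I-H$ is invertible, where $H=R'(\bar\zeta)$.

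*Step 4: regularity.* Let $\Pi=\pi'(\bar\zeta)$. Since $R=\Lambda\circ\pi$ with $\Lambda$ Lipschitz, $\ker\Pi\subset\ker H$. Hence $H=G\Pi$ for some matrix $G$. Put $J=\Pi G$. Then

$$
J\Pi=\Pi H,\qquad\det(I-J)=\det(I-H)\ne0 .
$$

Let $e=\|\omega-\bar\omega\|$ be small and put $\zeta=\Lambda(\omega)$. The next two iterates are $\omega'=\pi(\zeta)$ and $\omega''=\pi(R(\zeta))$. Taylor's formula gives

$$
\omega''-\bar\omega=\Pi H(\zeta-\bar\zeta)+O(e^2)=J(\omega'-\bar\omega)+O(e^2),
$$

which is (2.2). The first inequality in (2.1) holds because $S_t$ is Lipschitz near $\bar\omega$. For the same reason,

$$
(J-I)(\omega'-\bar\omega)=\omega''-\omega'+O(e^2)=O(\|\omega'-\omega\|+e^2).
$$

Thus $e\le\|\omega'-\omega\|+\|\omega'-\bar\omega\|=O(\|\omega'-\omega\|+e^2)$. For small $e$ this is the second inequality in (2.1). □

Regularity may be lost at $t=0$. The next lemma shows that the loss is at most polynomial in $t$.

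**Lemma 3.3** *Assume* (H1)–(H3). *There are $\bar t\in(0,\frac12]$, $M\ge1$, positive integers $\alpha,\nu_0$, and finitely many curves $\bar w_i$ such that the following hold for $0<t\le\bar t$.*

(I) *The point $\bar w_i(t)$ is a $t^{-\alpha}$-regular fixed point of $S_t$.*

(II) *We have $\bar w_i(t)=\sum_{j\ge0}c_{ij}t^{j/\nu_0}$, where $\sum_j\|c_{ij}\|\bar t^{\,j/\nu_0}\le M$.*

(III) *If $\omega\in K$, $\omega'\in S_t(\omega)$ and $\|\omega'-\omega\|\le t^\alpha$, then $\|\omega'-\bar w_i(t)\|\le t^{-2\alpha}\|\omega'-\omega\|$ for some $i$.*

*Proof* The set of $t$ for which $S_t$ has a nonregular fixed point in $K$ is definable and null, hence finite. For small $t$, the fixed points in $K$ are therefore regular. They are isolated by (2.1) and form a compact set, so there are finitely many. By Lemma 2.1(IV), they are the values of finitely many bounded definable curves $\bar w_i$. Lemma 2.1(V) gives (II).

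The infimum of those $\Gamma$ for which all $\bar w_i(t)$ are $\Gamma$-regular is a finite definable function of $t$. It is less than $t^{-\alpha_1}$ for some positive integer $\alpha_1$ and all small $t$. This gives (I) for every $\alpha\ge\alpha_1$.

Let $\mu(t)$ be the minimum of $1$ and

$$
\inf\big\{\|\omega'-\omega\|:\ \omega\in K,\ \omega'\in S_t(\omega),\ \|\omega-\bar w_i(t)\|\ge t^{\alpha_1}\text{ for all }i\big\}.
$$

The infimum is taken over a compact set that contains no pair with $\omega'=\omega$. Hence $\mu$ is positive. It is definable, so $\mu(t)>t^\alpha$ for some integer $\alpha\ge\alpha_1$ and all small $t$. Under the hypothesis of (III), we thus have $\|\omega-\bar w_i(t)\|<t^{\alpha_1}$ for some $i$. Now apply both inequalities in (2.1) with $\Gamma=t^{-\alpha_1}$. □

### 3.4 Global superlinear convergence

We first show that Algorithm 1 converges quadratically, with constants polynomial in $\Gamma$. Because of the regularization in (3.2), the differences $r^j$ need no linear independence.

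**Lemma 3.4** *There is an integer $\chi\ge2$, depending only on $d$, with the following property. If $\bar\omega$ is a $\Gamma$-regular fixed point of $S_t$ and $0<e:=\|\omega^0-\bar\omega\|\le\Gamma^{-\chi}$, then the solution of* (3.2) *satisfies*

$$
\Big\|\sum_{j=1}^{d+1}c_j\omega^j-\bar\omega\Big\|\le\Gamma^\chi e^2 .
$$

*Proof* In this proof, $O(\cdot)$ hides a power of $\Gamma$ whose exponent depends only on $d$. Since $\Gamma\ge2$, this absorbs constants depending on $d$.

Put $\delta^j=\omega^j-\bar\omega$. If $\chi\ge d+3$, then (2.1) gives $\|\delta^j\|\le\Gamma^je\le1/\Gamma$ for $j\le d+2$. Applying (2.2) at $\omega^{j-1}$, we get $\delta^{j+1}=J\delta^j+O(e^2)$ for $1\le j\le d+1$. Hence

$$
r^j=(J-I)\delta^j+O(e^2)=(J-I)J^{j-1}\delta^1+O(e^2). \tag{3.11}
$$

Define $c^*$ by

$$
\sum_{j=1}^{d+1}c_j^*z^{j-1}=\frac{\det(zI-J)}{\det(I-J)} .
$$

Then $\sum_jc_j^*=1$ and $\|c^*\|\le(1+\Gamma)^d\Gamma^d$. By (3.11) and the Cayley–Hamilton theorem, $\sum_jc_j^*r^j=O(e^2)$. Moreover, $e/\Gamma\le\|r^0\|\le2\Gamma e$ by (2.1). The optimal value of (3.2) is therefore $O(e^4)$.

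It follows that the solution satisfies $\|c\|=O(1)$ and $\sum_jc_jr^j=O(e^2)$. By (3.11), $(J-I)\sum_jc_j\delta^j=O(e^2)$. Multiplying by $(J-I)^{-1}$ completes the proof. □

The next lemma is the central estimate. The region in which Lemma 3.4 applies shrinks like a fixed power of $t$, while the exponent in the error of the inertial point grows with the depth.

**Lemma 3.5** *Assume* (H1)–(H3). *There is $\bar s>0$ such that a run never ends if*

$$
\nu_0\mid\nu,\qquad N\ge12\alpha\chi\nu,\qquad s_0\le\min\{2^{-N},\bar s\}. \tag{3.12}
$$

*Proof* Put $C_0=2M/\bar t$ and $\bar s=(2C_0)^{-12}\le\bar t/2$. Note that $N\ge24$.

By (H2), step 2 terminates and its iterates lie in $K$. Since $t_0\le\bar t$ and $\epsilon_0\le t_0^\alpha$, Lemma 3.3(III) provides a curve $\bar w_i$ with $\|w^0-\bar w_i(t_0)\|\le t_0^{-2\alpha}\epsilon_0$.

Put $W(s)=\bar w_i(s^\nu)$. Because $\nu_0$ divides $\nu$, this is a power series in $s$. It is bounded by $M$ on the complex disc $|s|\le\bar t$. Cauchy's estimates give

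$$
\|W^{(j)}(s)\|\le j!\,C_0^{\,j}\qquad(j\ge1,\ 0\le s\le\bar t/2). \tag{3.13}
$$

We prove by induction that the run reaches each index $k$ and that

$$
\|w^k-W(s_k)\|\le s_k^{7N^2}. \tag{3.14}
$$

For $k=0$, this follows from $2\alpha\nu\le N$. Suppose it holds up to $k$, and put $s=s_{k+1}$. By (3.4) and $(1+1/N)^{N+1}\le4$, the nodes $s_j$ with $\max\{0,k-N\}\le j\le k$ lie in $[s,s^{1/4}]$. Any two of them differ by at least $s^N$.

*The inertial point.* We claim that

$$
\|z^k-W(s)\|\le s^{N/6}. \tag{3.15}
$$

If $k<N$, then (3.13) and (3.14) bound the left side by

$$
s_k^{7N^2}+C_0s_k^N\le2C_0s^{N/4}\le s^{N/6}.
$$

If $k\ge N$, each of the $N+1$ Lagrange weights has modulus at most $s^{-N^2}$. We bound the errors at the nodes by (3.14). We bound the interpolation error of $W$ by (3.13) and the usual remainder formula, applied to $\langle\eta,W\rangle$ for unit vectors $\eta$. This gives

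$$
\|z^k-W(s)\|\le(N+1)s^{-N^2}s^{7N^2/4}+(C_0s^{1/4})^{N+1}.
$$

Since $N+1\le1/s$, the first term is at most $s^N\le\frac12s^{N/6}$. Since $C_0s^{1/4}\le\frac12s^{1/6}$, the second is also at most $\frac12s^{N/6}$. This proves (3.15).

*The inner iteration.* The point $W(s)$ is $\Gamma$-regular for $\Gamma=s^{-\alpha\nu}$. By (3.12), $s^{N/6}\le\Gamma^{-2\chi}$. Lemma 3.4 shows that every pass that does not return replaces the distance $e$ from $\omega^0$ to $W(s)$ by at most $e^{3/2}$.

We have $(3/2)^{N-1}\ge54N$ for $N\ge24$. So if pass $N$ is reached, it starts with $e\le s^{9N^2}$, and

$$
\|r^0\|\le2\Gamma e\le s^{9N^2-N}\le\epsilon_{k+1}.
$$

Algorithm 1 therefore returns. By (2.1), its output satisfies

$$
\|w^{k+1}-W(s)\|\le\Gamma^2\epsilon_{k+1}\le s^{7N^2},
$$

which is (3.14) for $k+1$.

*The test in step 3(c).* By (3.13) and (3.14),

$$
\|w^{k+1}-w^k\|\le2s_k^{7N^2}+C_0s_k\le2C_0s_k\le\sqrt{s_k}.
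$$

The run thus continues, and the induction is complete. □

**Theorem 3.1** *Let $(S_t)$ be any family satisfying* (H1)–(H3). *Then Algorithm 2 begins only finitely many runs. Its current output $w^{[\ell]}$ after $\ell$ sweeps converges to a point $\omega^*\in S_0(\omega^*)$, and there are $C>0$ and $\gamma>1$ such that*

$$
\|w^{[\ell]}-\omega^*\|\le C\exp(-\gamma^\ell)\qquad\text{for all }\ell .
$$

*Proof* By (H2), step 2 terminates in every run. By Remark 1(III), infinitely many $N$ satisfy (3.12). By Lemma 3.5, either the first such run is reached and never ends, or an earlier run never ends.

Consider the run that never ends. The test in step 3(c) and (3.4) show that $(w^k)$ is a Cauchy sequence. Its limit $\omega^*$ satisfies

$$
\|w^k-\omega^*\|\le\sum_{j\ge k}\sqrt{s_j}\le4\sqrt{s_k}\le4\exp\Big(-\tfrac12(1+1/N)^{k-N}\Big)\qquad(k\ge N). \tag{3.16}
$$

The point $w^k$ is available after at most $\ell_0+kN(d+2)$ sweeps, where $\ell_0$ counts all sweeps up to $w^0$. This proves the rate for any $\gamma$ with $1<\gamma<(1+1/N)^{1/(N(d+2))}$.

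Finally, $w^k\in S_{t_k}(\tilde w^k)$ for some $\tilde w^k$ with $\|w^k-\tilde w^k\|\le\epsilon_k$. Since the graph is closed, $\omega^*\in S_0(\omega^*)$. □

**Theorem 3.2** (Global superlinear convergence) *Suppose that Assumption A holds. For almost every $(a,a')$, every nonempty bounded $\Omega$, and every choice of minimizers in* (3.1), *the outputs $w^{[\ell]}=(u^{[\ell]},\lambda^{[\ell]})$ of Algorithm 2 converge to a critical point $\omega^*=(u^*,\lambda^*)$ of* (1.1). *There are $C>0$ and $\gamma>1$, depending on the instance and on these choices, such that for all large $\ell$*

$$
\|w^{[\ell]}-\omega^*\|+|F(u^{[\ell]})-F(u^*)|+\operatorname{res}(w^{[\ell]})\le C\exp(-\gamma^\ell).
$$

*In particular, accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ sweeps as $\varepsilon\to0$.*

*Proof* Lemmas 3.1 and 3.2 give (H1)–(H3), so Theorem 3.1 applies.

By (3.5), every sweep satisfies $v-Q_tu^+\in\partial f(u^+)$. Together with the multiplier update, this gives

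$$
\operatorname{res}(\omega^+)=O(\|\omega^+-\omega\|+t)
$$

uniformly on bounded sets. Hence $\omega^*$ is critical, and $\operatorname{res}(w^k)=O(s_k)$ in the last run.

Write $w^k=(u^k,\lambda^k)$. Inequality (3.10) holds at $u^k$ and at $u^*$ with bounded vectors $\xi$. Taking $z=u^*$ in the first case and $z=u^k$ in the second, we get $|f(u^k)-f(u^*)|=O(\|u^k-u^*\|)$. The same bound holds for $g$. Now use (3.16). □

### 3.5 Nonexpansive maps and convex problems

For convex splitting methods, the smooth surjective last block can be dropped. We use the anchored maps of Browder [27].

**Theorem 3.3** *Let $T:\mathbb R^d\to\mathbb R^d$ be tame and nonexpansive, with at least one fixed point. For almost every $a\in\mathbb R^d$, Algorithm 2 with $S_t=(1-t)T+ta$ converges to a fixed point of $T$. Its error after $\ell$ evaluations of $T$ is at most $C\exp(-\gamma^\ell)$ for some $C>0$ and $\gamma>1$.*

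*Proof* Property (H1) is clear. If $Tz=z$, then every ball centered at $z$ that contains $a$ is invariant under all $S_t$. For $t>0$, the map $S_t$ is a contraction. This gives (H2).

By Lemma 2.1(III), $T$ is $C^2$ outside a closed null set $\Sigma$. Fix $t>0$. The fixed point $\omega$ of $S_t$ satisfies $a=(\omega-(1-t)T\omega)/t$. The right side is Lipschitz in $\omega$, so it maps $\Sigma$ to a null set. For almost every $a$, the map $S_t$ is thus $C^2$ near its fixed point, and its derivative has norm at most $1-t$. Such a fixed point is regular. Fubini's theorem gives (H3) for almost every $a$, as in Lemma 3.2, and Theorem 3.1 applies. □

**Remark 2** The Douglas–Rachford operator of two closed proper convex semialgebraic functions is semialgebraic and nonexpansive. For a semidefinite program, split into its cone and its affine part, this operator has a fixed point exactly when a KKT point exists. Theorem 3.3 then needs no strict complementarity, uniqueness or Slater condition. For comparison, the general rates for unaccelerated semialgebraic feasibility iterations in [28] are sublinear.

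## 4 Examples and lower bounds

Both examples have the form

$$
\min_{x,y\in\mathbb R}\ \phi(x)\qquad\text{s.t.}\quad y=0, \tag{4.1}
$$

with $f_1=0$, $A_1=0$, $B=1$ and $g(x,y)=\phi(x)$. Their data satisfy Assumption A(I)–(III) and (V).

### 4.1 One-step inertia can be arbitrarily slow

On (4.1), both schemes of [9] start from $x^{-1}=x^0=0$ and update

$$
x^{k+1}=x^k+\theta_k(x^{k-1}-x^k)-\phi'(x^k)/\tau. \tag{4.2}
$$

**Proposition 4.1** *Let $\sigma\ge4$ be even, $\psi(e)=e^\sigma/(1+e^{\sigma-2})$ and $\phi(x)=\psi(x+\eta)$, where $\eta>0$ is small. If $\tau\ge\max\{1,l_g\}$ and $|\theta_k|\le\frac12$, then* (4.2) *satisfies $|x^k-x^*|\ge c\,k^{-1/(\sigma-2)}$ for some $c>0$ and all $k\ge1$. Here $x^*=-\eta$ is the only critical point of $\phi$.*

*Proof* Put $e_k=x^k+\eta$ and $\delta_k=e_k-e_{k-1}$. By the descent lemma, $\psi(e_k)+\frac\tau4\delta_k^2$ is nonincreasing, so $|e_k|\le\eta$. Since $|\psi'(e)|\le\sigma|e|^{\sigma-1}$, we have

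$$
|\delta_{k+1}|\le\tfrac12|\delta_k|+\sigma|e_k|^{\sigma-1}.
$$

Choose $\eta$ so that $(1-3\sigma\eta^{\sigma-2})^{\sigma-1}\ge\frac34$. Induction then gives

$$
e_k>0,\qquad|\delta_k|\le4\sigma e_k^{\sigma-1},\qquad e_{k+1}\ge e_k(1-3\sigma e_k^{\sigma-2}).
$$

Hence $e_{k+1}^{2-\sigma}\le e_k^{2-\sigma}+C$, and summation proves the claim. □

On this instance, whose KŁ exponent is $1-1/\sigma$, the schemes of [9] need at least a constant times $\varepsilon^{-(\sigma-2)}$ sweeps. Theorem 3.2 gives $O(\log\log(1/\varepsilon))$.

### 4.2 The doubly logarithmic order is optimal

The next argument follows the idea of Brent, Winograd and Wolfe [29] for root finding. We count the outputs of a method among its query points.

**Proposition 4.2** *Consider a deterministic method that accesses $\phi$ through the values of $\phi$ and $\phi'$ at successive points $x_1,x_2,\dots$. There are a real analytic $\phi$ with $\frac12\le\phi''\le\frac32$ and a constant $C$ such that the minimizer $x^*$ of $\phi$ satisfies $|x_k-x^*|\ge\exp(-C3^k)$ for all $k$.*

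*Proof* Let $\phi_0(x)=x^2/2$. When the method queries $x_k$, answer according to

$$
\phi_k=\phi_{k-1}\pm2^{-k-3}h_k,\qquad h_k(x)=\tanh(x-x_k)\prod_{j<k}\tanh^2(x-x_j),
$$

where the sign is that of $\phi'_{k-1}(x_k)$, and is arbitrary if this number is zero.

On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|h_k|\le1$. Cauchy's estimate gives $|h_k''|\le4$ on $\mathbb R$. Thus $\phi=\lim\phi_k$ is real analytic and $\frac12\le\phi''\le\frac32$. Since $h_k$ and $h_k'$ vanish at $x_j$ for $j<k$, all answers are correct for $\phi$.

Put $\eta_k=\min\{1,|\phi'(x_k)|\}$. If $|x_k-x_j|\le\eta_j/3$ for some $j<k$, then $\eta_k\ge\eta_j/2$. Otherwise $|\tanh(x_k-x_j)|\ge\eta_j/4$ for all $j<k$, and the choice of sign gives $|\phi'(x_k)|\ge2^{-k-3}h_k'(x_k)$. In both cases,

$$
\eta_k\ge2^{-k-3}\prod_{j<k}(\eta_j/4)^2 .
$$

So all $\eta_k$ are positive, and $\mu_k=\sum_{j\le k}\log(4/\eta_j)$ satisfies $\mu_k\le3\mu_{k-1}+(k+5)\log2$. Hence $\mu_k=O(3^k)$. The claim follows from $|x_k-x^*|\ge\frac23\eta_k$. □

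A sweep for (4.1) uses two gradient evaluations. The order $\log\log(1/\varepsilon)$ in Theorem 3.2 therefore cannot be improved by a deterministic first-order method.

## 5 Conclusion

Under Assumption A, sequential linear ADMM with a generic vanishing perturbation and multistep inertia converges superlinearly to a critical point, whatever the KŁ exponent. The proof does not use the KŁ inequality. It uses instead that the perturbed fixed points lie on Puiseux curves along which regularity deteriorates only polynomially.

The limit need not be a local minimizer, the order $\gamma$ may be close to one, and the initial phase may be long. Bounding that phase, and finding a version suited to fixed-precision arithmetic, remain open.
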